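# Quantum Dynamical Entropy, Unsharp Measurements and the Zeno Effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how the dynamical entropy of a unitary $U$ on $\mathbb C^d$ changes when it is maximised over Lüders measurements of arbitrary rank. Let $\delta_1$ and $\delta_2$ be the distances from $U$ to the scalar unitaries in the normalised trace and Hilbert–Schmidt norms. Up to absolute constant factors and an additive $o(\ln d)$, uniform in $U$, the entropy is $\delta_2^2\ln d$ for projective measurements, $\delta_1\ln d$ for commutative POVMs, and $\delta_2\ln d$ for arbitrary POVMs. In particular, blurring a projective measurement can increase the dynamical entropy by an unbounded factor, even after the added noise has been subtracted. In every fixed dimension, the entropy per unit time of a Hamiltonian flow converges as the interval between measurements tends to zero. The limit is zero for projective measurements. For the other two classes it is finite, and positive unless the Hamiltonian is scalar.

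## I. Introduction

Suppose that a qubit turns along the equator of the Bloch sphere by one degree per second, and that we want to record its motion by measuring a fixed equatorial component. Two detectors are on offer. The first works perfectly and fires every second. The second is faulty and fires at random, once a minute on average. Which should we take? The perfect detector freezes what it observes, by the Zeno effect [3], and its reading changes less than once in three hours. The reading of the faulty one changes about every four minutes. This paper asks how much can be gained by measuring badly, and which property of the dynamics sets the limit.

The gain is naturally expressed by the dynamical entropy of Słomczyński and Życzkowski [2]: the entropy rate of the outcomes, less the rate that the same measurement would produce with no dynamics. Słomczyński and Szczepanek [1] maximised this quantity over rank-1 PVMs and over normalised rank-1 POVMs. They computed the PVM version for qubits and related its maximisers to complex Hadamard matrices. The faulty detector belongs to neither class, since its outcome "no reading" has full rank.

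Classically, such detectors add nothing. If a partition process $X_n$ is observed through a memoryless channel with output $Y_n$, the entropy left after subtracting the noise is $I(X_1^n;Y_1^n)\le H(X_1^n)$. The Kolmogorov–Sinai entropy is therefore never exceeded.

In the quantum case we shall find three different orders of magnitude. For example, let $U$ multiply a subspace of relative dimension $\alpha\le1/2$ by $e^{i\theta}$, where $0<\theta\le\pi$, and fix its complement. For fixed $\alpha,\theta$ and large $d$ our results read:

| Measurements | Order of the entropy |
|---|---|
| projective, of any rank | $\alpha\,\theta^2\ln d$ |
| commutative POVMs | $\alpha\,\theta\ln d$ |
| arbitrary POVMs | $\sqrt\alpha\,\theta\ln d$ |

The closest earlier work concerns the dependence on the time step. Androulakis and Wright [4] showed that, for Lüders–von Neumann instruments, the entropy is not linear in time. Ortega, Frigyik and Koniorczyk [5] studied the entropy of powers of a qubit unitary and suggested considering random measurement times. Cao [6] studied a different entropy for weakly monitored thermal systems and proposed a Planckian bound on its rate. We know of no earlier estimates of the suprema over commutative or arbitrary POVMs that determine their order.

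Sec. II contains the definitions and a Lipschitz bound valid for every POVM. Sec. III treats projective measurements. In Secs. IV and V we bound the entropy for commutative POVMs from below and from above; the latter is the main technical step. In Sec. VI we show that arbitrary POVMs attain the order of the Lipschitz bound in large dimension. Sec. VII deals with Hamiltonian flows.

## II. Entropy for general measurements – definition and continuity

Throughout, $d\ge2$, and $c,C$ denote positive absolute constants that may change from line to line. We put $\tau:=\operatorname{tr}/d$ and $\|A\|_p:=(\tau|A|^p)^{1/p}$, and we write $h$ for the binary entropy. For $U\in\mathsf U(d)$ let
$$\delta_p(U):=\min_{|z|=1}\|U-z\mathbb I\|_p,\qquad q(U):=1-|\tau U|^2 .$$
Since $\delta_2^2=2-2|\tau U|$, we have $\delta_2^2/2\le q\le\delta_2^2$. Also $\delta_2^2/2\le\delta_1\le\delta_2$.

Let $\Pi=(\Pi_y)$ be a POVM with finitely many outcomes, implemented by its Lüders instrument. Starting from the maximally mixed state, the string $\mathbf y=(y_1,\dots,y_n)$ has probability $\|K_{\mathbf y}\|_2^2$, where
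$$K_{\mathbf y}:=U\sqrt{\Pi_{y_n}}\cdots U\sqrt{\Pi_{y_1}},\qquad \sum_{\mathbf y}K_{\mathbf y}^*K_{\mathbf y}=\sum_{\mathbf y}K_{\mathbf y}K_{\mathbf y}^*=\mathbb I. \tag{1}$$
The process is stationary, though in general not Markov. As in [1], we denote its entropy rate by $H(U,\Pi)$ and set
$$H_{\rm dyn}(U,\Pi):=H(U,\Pi)-H(\mathbb I,\Pi).$$
Taking the supremum over PVMs of any rank, over POVMs with commuting elements, and over all POVMs, we obtain
$$H^{\rm proj}(U)\le H^{\rm com}(U)\le H^{\rm all}(U).$$
All three are invariant under conjugation and under multiplication by a phase.

If $U=\bigoplus_jU_j$ and $\Pi$ is the union of POVMs $\Pi^j$ on the summands, of dimensions $d_j$, then the process is a finite mixture. Hence
$$H_{\rm dyn}(U,\Pi)=\sum_j\frac{d_j}{d}H_{\rm dyn}(U_j,\Pi^j). \tag{2}$$
A summand measured by the one-outcome POVM contributes zero.

Our first bound resembles the small incremental entangling theorem [7]. It does not depend on the number of outcomes.

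**Theorem 1 (speed limit).** *For all $U,V\in\mathsf U(d)$ and every POVM $\Pi$,*
$$|H(U,\Pi)-H(V,\Pi)|\le2(1+\ln d)\,\|U-V\|_2 .$$
*In particular, $H^{\rm all}(U)\le2(1+\ln d)\,\delta_2(U)$.*

*Proof.* In a chain of $n$ measurements, replace $U$ by $V$ at one place at a time. The strings $\mathbf y$ before and $\mathbf z$ after that place have joint law $\|B_{\mathbf z}UA_{\mathbf y}\|_2^2$, where $\sum A_{\mathbf y}A_{\mathbf y}^*=\sum B_{\mathbf z}^*B_{\mathbf z}=\mathbb I$. The marginals do not depend on $U$, so only the mutual information $I_U$ changes. With expectation under the product of the marginals,
$$I_U=\mathbb E\,\phi(r_U),\qquad r_U:=\frac{\|B_{\mathbf z}UA_{\mathbf y}\|_2^2}{\|A_{\mathbf y}\|_2^2\|B_{\mathbf z}\|_2^2}\le d, \tag{3}$$
where $\phi(r):=r\ln r-r+1$. In particular, $I_U\le\ln d$.

Put $s=\ln x^2$. The squared derivative of $x\mapsto\sqrt{\phi(x^2)}$ equals $s^2/(s-1+e^{-s})$, which is at most $2+\max(s,0)$. Moreover,
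$$\mathbb E(\sqrt{r_U}-\sqrt{r_V})^2\le\sum\|B_{\mathbf z}(U-V)A_{\mathbf y}\|_2^2=\|U-V\|_2^2 .$$
By Minkowski's inequality, $|\sqrt{I_U}-\sqrt{I_V}|\le\sqrt{2+\ln d}\,\|U-V\|_2$. Multiply by $\sqrt{I_U}+\sqrt{I_V}\le2\sqrt{\ln d}$, add up the replacements, and divide by $n$. ∎

## III. Projective measurements

For $V\in\mathsf U(n)$, let $M(V)$ be the mean of $H(V,\Pi)$ over Haar-random orthonormal bases, as in [1]. The mean entropy of a unit vector in a Haar-random basis of $\mathbb C^m$ is $\sum_{k=2}^m1/k$ [8]. Condition on the first basis vector $e$ and put $x:=1-|\langle e,Ve\rangle|^2$. Then
$$M(V)=\mathbb E\,h(x)+\mathbb E x\sum_{k=2}^{n-1}\frac1k,\qquad \mathbb Ex=\frac{n}{n+1}\,q(V). \tag{4}$$
For $n=2$ we have $x=q(V)(1-u^2)$ with $u$ uniform on $[-1,1]$, and so $h(x)\ge x(1-x)\ge q(V)u^2(1-u^2)$. Consequently, for every $n\ge2$,
$$M(V)\ge c\,q(V)\ln n. \tag{5}$$

**Proposition 2.** *For non-scalar $U\in\mathsf U(d)$ and $q=q(U)$,*
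$$q\ln d-C\le H^{\rm proj}(U)\le q\ln(ed/q)\le q\ln d+1 .$$

*Proof.* The lower bound follows from (4). For any PVM we have $H(\mathbb I,\Pi)=0$, and two consecutive outcomes agree with probability $\|\sum_y\Pi_yU\Pi_y\|_2^2\ge|\tau U|^2$. Now apply Fano's inequality and $h(x)\le x\ln(e/x)$. ∎

## IV. Commutative POVMs: a lower bound

The faulty version of a POVM $\Pi$, with firing probability $p\in(0,1]$, is
$$\Pi^{(p)}:=(p\Pi_y)_y\cup\{(1-p)\mathbb I\}.$$
It is commutative if $\Pi$ is. The gaps between firings are independent copies of a variable $T$ with $\mathbb P(T=t)=p(1-p)^{t-1}$ for $t\ge1$.

If $\Pi$ has rank one, the next outcome depends only on the last reading and on the time elapsed since then. The entropy rate is then $h(p)+p\,\mathbb EH(U^T,\Pi)$, so that
$$H_{\rm dyn}(U,\Pi^{(p)})=p\,\mathbb E\,H_{\rm dyn}(U^T,\Pi). \tag{6}$$
For $|\zeta|=1$ put $\psi_p(\zeta):=1-\operatorname{Re}\mathbb E\zeta^T$. Summing the geometric series, we get
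$$\psi_p(\zeta)=\operatorname{Re}\frac{1-\zeta}{1-(1-p)\zeta}=\frac{(1-p/2)|1-\zeta|^2}{p^2+(1-p)|1-\zeta|^2}\ge\frac12\min\Big(1,\frac{|1-\zeta|^2}{p^2}\Big). \tag{7}$$

Let $V\in\mathsf U(n)$ have eigenvalues $\lambda_k$, and let $\mathcal N_V(x)$ count the pairs $(k,l)$ with $|\lambda_k-\lambda_l|\ge x$. We have $\mathbb E\,q(V^T)=n^{-2}\sum_{k,l}\psi_p(\lambda_k\bar\lambda_l)$. Combining (5)–(7) with $p=x/2$ gives
$$H^{\rm com}(V)\ge c\,x\,\frac{\mathcal N_V(x)}{n^2}\ln n\qquad(0\le x\le2). \tag{8}$$

Different parts of the spectrum call for different firing rates. For an eigenvalue $\lambda_k$ of $U\in\mathsf U(d)$, define its *median radius* $\rho_k$ as the least radius of a closed disc about $\lambda_k$ containing more than $d/2$ eigenvalues. At least $d/2$ eigenvalues are then at distance $\ge\rho_k$ from $\lambda_k$. Let $z$ be an eigenvalue with the smallest median radius $\rho$. Any two of the discs intersect, so
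$$|\lambda_k-z|\le2\rho_k. \tag{9}$$

**Theorem 3.** *For every $U\in\mathsf U(d)$ we have $H^{\rm com}(U)\ge c\,\delta_1(U)\ln d$.*

*Proof.* For $d<100$, apply (8) with $x$ equal to the diameter of the spectrum. Let $d\ge100$. Taking $x=\rho$ in (8) gives $H^{\rm com}(U)\ge c\rho\ln d$.

Order the numbers $r_k:=|\lambda_k-z|$ decreasingly, and let $F<d/2$ of them exceed $2\rho$. For each $j\ge0$ with $2^j\le F$, form a block consisting of

- the eigenvalues with $2^{j-1}<k\le2^j$, and
- $m_j:=\lfloor\sqrt{2^jd}/10\rfloor$ eigenvalues within distance $\rho$ of $z$.

Since $\sum m_j<d/2$, the blocks can be chosen disjoint. The size $n_j$ of a block satisfies $n_j\le21m_j$ and $\ln n_j\ge c\ln d$. The block contains at least $2^{j-1}m_j$ pairs at distance $\ge r_{2^j}/2$. By (2) and (8),
$$H^{\rm com}(U)\ge\frac{c\ln d}{d}\sum_j2^jr_{2^j}\ge\frac{c\ln d}{d}\sum_{k\le F}r_k\ge c\,(\delta_1-2\rho)\ln d .$$
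One of the two bounds gives the assertion. ∎

## V. Commutative POVMs: an upper bound

A general commutative POVM may resolve different pairs of basis vectors on very different time scales. Nevertheless, it does essentially no better than the faulty detectors.

**Theorem 4.** *For every non-scalar $U\in\mathsf U(d)$,*
$$H^{\rm com}(U)\le C\,\delta_1\Big(\ln d+\ln^2\frac{\delta_2}{\delta_1}\Big).$$

Note that $\delta_1\ln^2(\delta_2/\delta_1)\le\delta_2\le\sqrt2$. Moreover, Theorems 3 and 4 match up to an absolute factor, with no additive term, whenever $\delta_2/\delta_1\le e^{\sqrt{\ln d}}$.

We shall compare the true process with one in which the dynamics is switched off for the last $t$ steps. Multiply $U$ by a phase so that $\|U-\mathbb I\|_1=\delta_1$. By the triangle inequality, $\|U-\mathbb I\|_2\le3\delta_2$. Choose a basis with $\Pi_ye_a=w_a(y)e_a$, extend the probabilities $w_a$ multiplicatively to strings, and put
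$$R_{ab}:=\sum_y\sqrt{w_a(y)w_b(y)},\qquad \Gamma_{ab}:=1-R_{ab},\qquad D_a:=\operatorname{diag}(R_{ab})_b .$$
Then $\sqrt\Gamma$ is a pseudometric, the Hellinger distance. The effect of $t$ steps of the dynamics on the label $a$ is measured by
$$\beta_t(a):=\sum_{|\mathbf y|=t}\big\|K_{\mathbf y}^*e_a-\sqrt{w_a(\mathbf y)}\,e_a\big\|^2=2-2\operatorname{Re}\langle e_a,(D_aU)^te_a\rangle .$$

The trace norm enters through the following lemma, in which each label has its own time scale. Its proof uses a variational formula of the kind familiar for non-reversible Markov processes [9].

**Lemma 5.** *Let $\kappa\ge1$, and let $s_a\in[0,1]$ satisfy $s_b\le2s_a+\kappa\Gamma_{ab}$ for all $a,b$. If $t_a\ge0$ are integers with $t_as_a\le1$, then*
$$\frac1d\sum_as_a\beta_{t_a}(a)\le C\sqrt\kappa\,\|U-\mathbb I\|_1 .$$

*Proof.* Replacing $s_a$ by $\max(s_a/2,\epsilon)$ for small $\epsilon>0$, we may assume $0<s_a\le1/2$. By continuity we may also assume $U=(1-iG)(1+iG)^{-1}$ with $G$ Hermitian.

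For a diagonal matrix $\Lambda$ with entries in $[0,1)$ and $\Lambda_{aa}=1-s>0$, put $A:=(1-\Lambda)(1+\Lambda)^{-1}$, $g:=s(1-\Lambda U)^{-1}e_a$, and
$$\mathcal E_a(\Lambda):=\min_f\big[\langle f-e_a,A(f-e_a)\rangle+\langle Gf,A^{-1}Gf\rangle\big].$$
We claim that
$$2\mathcal E_a(\Lambda)=\frac{s}{1-s}\big(1-\operatorname{Re}\langle e_a,g\rangle\big)=\operatorname{Re}\langle e_a,(1-U)g\rangle. \tag{10}$$
Let $\alpha:=A_{aa}=s/(2-s)$ and $\gamma:=\langle e_a,(A+iG)^{-1}e_a\rangle$. The Hermitian part of $(A+iG)^{-1}$ is $(A+GA^{-1}G)^{-1}$, so $\mathcal E_a=\alpha-\alpha^2\operatorname{Re}\gamma$. Also
$$(1-\Lambda U)^{-1}=\tfrac12\big[1+(1-A)(A+iG)^{-1}\big](1+A),$$
whence $\langle e_a,g\rangle=\alpha+\alpha(1-\alpha)\gamma$. This gives the first equality in (10). The second follows from $g=se_a+\Lambda Ug$.

First take $\Lambda_a:=(1-s_a)D_a$. Every contraction has a unitary dilation [10], so there is a probability measure $\mu_a$ on the circle with $\langle e_a,(D_aU)^te_a\rangle=\int\zeta^t\,d\mu_a$ for $t\ge0$. By (7) and (10),
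$$s_a\beta_{t_a}(a)=s_a\int|1-\zeta^{t_a}|^2d\mu_a\le8s_a\int\psi_{s_a}\,d\mu_a=16\,\mathcal E_a(\Lambda_a).$$

Next put $s_a':=s_a/\sqrt\kappa$ and $\Lambda_a':=\operatorname{diag}\big(\sqrt{(1-s_a')(1-s_b')}\,R_{ab}\big)_b$. The entries of the matrices $A$ associated with $\Lambda_a$ and $\Lambda'_a$ are comparable to $s_a+\Gamma_{ab}$ and to $s'_a+s'_b+\Gamma_{ab}$, respectively. By hypothesis, each of these is at most $C\sqrt\kappa$ times the other. Therefore $\mathcal E_a(\Lambda_a)\le C\sqrt\kappa\,\mathcal E_a(\Lambda'_a)$.

Let $B$ be the matrix with columns $s_a'(1-\Lambda_a'U)^{-1}e_a$. Put $S:=\operatorname{diag}(s'_a)$ and $N_y:=\sqrt{(1-S)\Pi_y}$. Then $B$ is the limit of the iterates, started at $0$, of the map
$$Z\mapsto S+\sum_yN_yUZN_y .$$
Since $S+\sum N_y^2=\mathbb I$, the Cauchy–Schwarz inequality shows that this map preserves contractions. Thus $B$ is a contraction, and (10) yields
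$$\frac2d\sum_a\mathcal E_a(\Lambda'_a)=\operatorname{Re}\tau\big((1-U)B\big)\le\|U-\mathbb I\|_1. \qquad ∎$$

Let $\beta_t$ be the mean of $\beta_t(a)$ over $a$. Replacing $U$ by $\mathbb I$ one factor at a time and using (1) gives $\sqrt{\beta_t}\le t\|U-\mathbb I\|_2$. Together with Lemma 5 for $s_a=1/t$, this shows that
$$\beta_t\le\min(4,\ Ct\delta_1,\ 9t^2\delta_2^2). \tag{11}$$

The next two lemmas are classical. Under $\mathbb P_a$, let $Z_1,Z_2,\dots$ be independent with law $w_a$. Define
$$L_m:=\ln\frac{\sum_bw_b(Z_1^m)}{w_a(Z_1^m)}\ge0,\qquad \omega_m(a):=\mathbb E_a(L_{m-1}-L_{2m-1}).$$
The sequence $e^{L_m}$ is a supermartingale starting at $d$, so $\omega_m(a)\ge0$. This number is the information learnt about $a$ on the time scale $m$. We index the scales by the amount $r$ of information still missing, in the spirit of measured descent [11].

**Lemma 6.** *There are numbers $s_r(a)\in[0,1]$, non-decreasing in $r\in[0,\ln d]$, such that $s_r(b)\le2s_r(a)+200\,\Gamma_{ab}$ and, for all $m\ge1$,*
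$$\omega_m(a)\le C+C\sum_{j\in\mathbb Z}2^{-|j|}\,\big|\{r:\tfrac12<2^jm\,s_r(a)\le1\}\big|,$$
*where $|\cdot|$ is Lebesgue measure.*

*Proof.* By Markov's inequality, $L_n$ exceeds the same statistic computed on a given sub-block by more than $x$ with probability at most $e^{-x}$. Using $k$ disjoint blocks, we get for $n\ge km$
$$\mathbb P_a(L_n>r+x)\le\mathbb P_a(L_m>r)^k+ke^{-x}. \tag{12}$$
Define
$$\sqrt{s_r(a)}:=\sup\big\{(m^{-1/2}-10\sqrt{\Gamma_{ab}})_+:\ m\ge1,\ \mathbb P_b(L_m>r)\le\tfrac14\big\},$$
where the supremum runs over pairs $(m,b)$ and $\sup\emptyset=0$. This is non-decreasing in $r$ and $10$-Lipschitz with respect to $\sqrt\Gamma$, which gives the first assertion. Furthermore:

(a) If $ms_r(a)<1$, then $\mathbb P_a(L_m>r)>1/4$.

(b) If $ts_r(a)>1$, then $\mathbb P_a(L_m>r+3)\le1/2$ for some $m<t$.

Property (a) is immediate. For (b), there are $b$ and $m<t$ with $\mathbb P_b(L_m>r)\le1/4$ and $m\Gamma_{ab}<1/100$. On strings of length $m$, the total variation distance between $w_a$ and $w_b$ is then at most $\sqrt2/10$. Also $\mathbb P_a(w_b>e^3w_a)\le e^{-3}$. These three numbers add up to less than $1/2$.

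Fix $a$ and put $\nu(t):=|\{r\in[0,\ln d]:ts_r(a)\le1\}|$. For $j\ge0$ we claim that
$$\mathbb P_a\big(L_{m-1}>\nu(2^{-j}m)+2j+3\big)\le2\cdot2^{-j},$$
$$\mathbb P_a\big(L_{2m-1}<\nu(2^{j+1}m)-2j-3\big)\le3\cdot2^{-j}.$$

If $\nu(2^{-j}m)=\ln d$, the first bound is Markov's inequality. Otherwise apply (b) with $t=2^{-j}m$ and $r\downarrow\nu(t)$, and then (12) with $k=2^j$ and $x=2j$.

For the second bound we may assume $\nu(2^{j+1}m)>0$. Take $0\le r<\nu(2^{j+1}m)$ and $k=2^j$. Property (a) for the length $k(2m-1)$, combined with (12), gives $\mathbb P_a(L_{2m-1}>r-2j-3)^k>1/8$. The complementary event therefore has probability at most $(\ln8)/k$.

Integrating the two tail bounds, we obtain
$$\omega_m(a)\le C+C\sum_{j\in\mathbb Z}2^{-|j|}\big[\nu(2^jm)-\nu(2^{j+1}m)\big],$$
as required. ∎

From now on $m$ runs over $1,2,4,\dots$. The two lemmas imply that, for each integer $0\le l<62$,
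$$\sum_m\frac1{md}\sum_a\beta_{lm}(a)\,\omega_m(a)\le C\delta_1\ln d+C\sum_m\frac{\beta_{lm}}m. \tag{13}$$
Indeed, fix $j$ and $r$. For each $a$ at most one $m=m_a$ satisfies $\frac12<2^jms_r(a)\le1$. Apply Lemma 5 with
$$s_a=\min(1,2^js_r(a))/62,\qquad \kappa=200\cdot2^{|j|},\qquad t_a=lm_a,$$
taking $t_a=0$ if there is no $m_a$. It gives $d^{-1}\sum_a\beta_{lm_a}(a)/m_a\le C2^{|j|/2}\delta_1$. Integrating over $r$ and summing with the weights $2^{-|j|}$ proves (13).

Now let $P$ be a non-negative measure on pairs $(X,Y)$, where $X$ is a label and $Y$ takes finitely many values. Append three blocks $\mathsf A,\mathsf B,\mathsf B'$ of fresh independent samples from $w_X$, of lengths $m-1$, $m$ and $m$. Let $F_m(P)$ be $I(\mathsf B;\mathsf B'\mid\mathsf A,Y)$, computed for the normalised measure and multiplied by the mass of $P$. Put $\varphi(x):=x\ln(12/x)$, which is increasing and at least $x$ on $[0,4]$.

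**Lemma 7.** *Let $P,Q$ be probability measures, $v(a):=\sum_y(\sqrt{P(a,y)}-\sqrt{Q(a,y)})^2$ and $v:=\sum_av(a)$. Then*
$$F_m(P)\le2F_m(Q)+2\sum_av(a)\,\omega_m(a)+C\varphi(v).$$

*Proof.* Consider a sum $P_0+P_1$ of mass $\mathsf m$, and let $\vartheta\in\{0,1\}$ indicate the summand. By the chain rule and data processing,
$$|F_m(P_0+P_1)-F_m(P_0)-F_m(P_1)|\le\mathsf m\,I(\vartheta;X,Y). \tag{14}$$
Put $E:=(\sqrt P-\sqrt Q)^2$ and $\tilde Q:=Q+E$. Then $P\le2\tilde Q$ and $(P-\tilde Q)^2=4QE$.

Apply (14) to $2\tilde Q=P+(2\tilde Q-P)$, bounding the information by the mean $\chi^2$-divergence from a fair coin. This gives
$$F_m(P)\le2F_m(\tilde Q)+2\sum(P-\tilde Q)^2/\tilde Q\le2F_m(\tilde Q)+8v .$$
Apply it again to $\tilde Q=Q+E$, bounding the information by $H(\vartheta)$. This gives $F_m(\tilde Q)\le F_m(Q)+F_m(E)+\varphi(v)$.

Finally, $I(\mathsf B;\mathsf B'|\mathsf A,Y)\le I(X;\mathsf B|\mathsf A,Y)\le\mathbb E\ln[w_X(\mathsf B)/\bar w(\mathsf B|\mathsf A)]$ for any conditional law $\bar w$. The choice $\bar w(\mathsf B|\mathsf A)=\sum_bw_b(\mathsf{AB})/\sum_bw_b(\mathsf A)$ yields $F_m(E)\le\sum_av(a)\omega_m(a)$. ∎

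*Proof of Theorem 4.* Let $(X,Y_1^n)$ have the law $P_n(a,\mathbf y):=\|K_{\mathbf y}^*e_a\|^2/d$, and let $Z_1,Z_2,\dots$ be fresh samples from $w_X$. By (1), $X$ is uniform, and dropping $Y_1$ turns $P_n$ into $P_{n-1}$. Hence the limits
$$\chi_k:=\lim_nH(X\mid Y_1^n,Z_1^k)$$
exist. The differences $J_k:=\chi_k-\chi_{k+1}=\lim_nI(X;Z_{k+1}|Y_1^n,Z_1^k)$ decrease to zero.

The pair $(Y_1^n,Z_1)$ is distributed as $n+1$ true outcomes. For the identity dynamics the process is a mixture of i.i.d. processes, so $H(\mathbb I,\Pi)=H(Z_1|X)$. Therefore
$$H_{\rm dyn}(U,\Pi)=J_0 .$$

Put $g_m(t):=\chi_{t+m-1}-2\chi_{t+2m-1}+\chi_{t+3m-1}$. Apply Lemma 7 with $P=P_{n+t}$ and with $Q$ the law of $(X,Y_1^nZ_1^t)$. By (1) and the triangle inequality, $v(a)\le\beta_t(a)/d$. Letting $n\to\infty$, we get
$$g_m(0)\le2g_m(t)+\frac2d\sum_a\beta_t(a)\omega_m(a)+C\varphi(\beta_t). \tag{15}$$

We now sum over the scales. On the one hand,
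$$g_m(0)=\sum_{n\ge1}(m-|n-2m+1|)_+\,(J_{n-1}-J_n).$$
Given $n$, choose $m$ with $m\le n<2m$ and put $x=(n-m+1)/m$. In $\sum_mg_m(0)/m$, the scales $m$ and $m/2$ give $J_{n-1}-J_n$ the total weight $x+(1-2x)_+\ge1/2$. (For $m=1$ we have $x=1$.) Thus
$$\sum_m g_m(0)/m\ge J_0/2 .$$
On the other hand, telescoping gives $\sum_{l=0}^{61}g_m(lm)\le m(J_{m-1}-J_{64m-1})$, so that
$$\sum_m\frac1m\sum_{l=0}^{61}g_m(lm)\le6J_0 .$$

Average (15) over $t=0,m,\dots,61m$, divide by $m$ and sum. Since $12/62<1/2$, the first term on the right is absorbed by the left-hand side. By (11) and (13),
$$J_0\le C\delta_1\ln d+C\sum_m\frac1m\,\varphi\big(\min(1,m\delta_1,m^2\delta_2^2)\big).$$
Put $\ell:=1+\ln(\delta_2/\delta_1)$. The terms with $m\le\delta_1/\delta_2^2$ add up to at most $C\delta_1\ell$, and those with $m\ge1/\delta_1$ to at most $C\delta_1$. At most $C\ell$ terms remain, each bounded by $C\delta_1\ell$. ∎

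## VI. Arbitrary POVMs

Without commutativity, the fraction $\mathcal N_V/n^2$ in (8) can be replaced by its square root. The idea is to measure an idle ancilla in a basis selected by the outcome on the main system. Transitions that the dynamics makes more likely are then made to produce more entropy than the others. The bases come from the spinor module of a Clifford algebra over $\mathbb F_2$ [12].

**Lemma 8.** *Consider a simple graph on a finite set $S$, and let $N$ be a power of $4^{2^{|S|}}$. There are orthonormal bases $\mathcal B_x$ $(x\in S)$ of $\mathbb C^N$ such that every vector of $\mathcal B_x$ has entropy $\ell(x,x')\ln N$ in the basis $\mathcal B_{x'}$, where $\ell(x,x')=1$ if $x,x'$ are adjacent and $\ell(x,x')\le1/2$ otherwise.*

*Proof.* On the exterior algebra of $\mathbb F_2^S$, let $\varepsilon_x$ and $\iota_x$ be multiplication and contraction by the basis vector $x$. Then $(\sum a_x\varepsilon_x+\sum b_x\iota_x)^2=\sum a_xb_x$. Order $S$ and put
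$$A_x:=\varepsilon_x+\sum_{x'<x,\ x'\sim x}\iota_{x'} .$$
The square of $A_x+A_{x'}$ is the identity for adjacent vertices, and zero otherwise. Its rank is accordingly full, or at most half. Passing to direct sums of copies, we may assume that the matrices have size $k$, where $4^k=N$.

Let $\mathcal B_x$ consist of the following functions on $\mathbb F_2^k\times\mathbb F_2^k$:
$$(u,v)\mapsto N^{-1/2}(-1)^{u\cdot A_xv+a\cdot u+b\cdot v},\qquad a,b\in\mathbb F_2^k .$$
Summing first over $u$, we see that the inner products between $\mathcal B_x$ and $\mathcal B_{x'}$ have modulus $0$ or $2^{-r}$, where $r=\operatorname{rank}(A_x+A_{x'})$. The entropy is therefore $r\ln4$. ∎

**Proposition 9.** *Let $V\in\mathsf U(n)$, $0\le\rho\le2$, and let $N$ be a power of $4^{2^{2^n}}$. Then*
$$H^{\rm all}(V\otimes\mathbb I_N)\ge c\,\rho\,\frac{\sqrt{\mathcal N_V(\rho)}}{n}\ln N-n .$$

*Proof.* We may assume $\rho>0$. Work in an eigenbasis of $V$ and let $S=\{\pm1\}^n\subset\mathbb C^n$. For a graph on $S$ to be chosen, consider the rank-1 POVM $\Pi$ with elements
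$$2^{-n}|x\rangle\langle x|\otimes|b\rangle\langle b|,\qquad x\in S,\ b\in\mathcal B_x .$$
Under $V^t\otimes\mathbb I$, two consecutive values $x,x'$ have the law $\pi_t(x,x')=4^{-n}n^{-1}|\langle x',V^tx\rangle|^2$, and
$$H(V^t\otimes\mathbb I,\Pi)=H_{\pi_t}(x'|x)+\ln N\sum_{x,x'}\pi_t(x,x')\,\ell(x,x').$$
The first term lies in $[0,n]$. Take $p=\rho/2$ and $\xi_k:=x_kx_k'$. Then
$$\Delta:=\mathbb E\pi_T-\pi_0=-4^{-n}n^{-1}f(\xi),\qquad f(\xi):=\sum_{k\ne l}\psi_p(\lambda_k\bar\lambda_l)\,\xi_k\xi_l .$$
The function $\Delta$ is symmetric, has sum zero, and is non-positive on the diagonal. Declare $x,x'$ adjacent when $\Delta(x,x')>0$. By Lemma 8,
$$\sum\Delta\,\ell\ge\frac14\sum|\Delta|=\frac{\mathbb E|f|}{4n},$$
where $\xi$ is uniform on $\{\pm1\}^n$.

Bonami's inequality [13] states that $\mathbb Ef^4\le81(\mathbb Ef^2)^2$ for quadratic polynomials in independent signs. By Hölder's inequality and (7), it follows that
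$$\mathbb E|f|\ge\tfrac19(\mathbb Ef^2)^{1/2}\ge c\sqrt{\mathcal N_V(\rho)} .$$
It remains to apply (6). ∎

**Theorem 10.** *There is a sequence $\epsilon_d\to0$ such that, for every $U\in\mathsf U(d)$,*
$$(c\,\delta_2(U)-\epsilon_d)\ln d\le H^{\rm all}(U)\le2(1+\ln d)\,\delta_2(U).$$

*Proof.* The upper bound is Theorem 1. For the lower bound, first let $U_0\in\mathsf U(n)$ be non-scalar, with eigenvalues $\lambda_k$ and median radii $\rho_k$. By (9), $R:=\sum\rho_k^2\ge n\,\delta_2(U_0)^2/4$. Put
$$m_k:=\lceil n\rho_k^2/R\rceil,\qquad m:=\sum_km_k\le2n,\qquad V_k:=\lambda_k\mathbb I_m\oplus(U_0\otimes\mathbb I_{m_k}).$$
Then $\bigoplus_kV_k$ is conjugate to $U_0\otimes\mathbb I_{2m}$. Moreover, $\dim V_k\le2n^2$ and $\mathcal N_{V_k}(\rho_k)\ge m\,m_kn/2$.

There is an integer $N_n$, depending only on $n$, whose powers $N$ are admissible in Proposition 9 for all the $V_k$. For such $N$, (2) gives
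$$H^{\rm all}(U_0\otimes\mathbb I_{2mN})+2n^2\ge c\ln N\sum_k\rho_k\sqrt{\frac{m_k}{mn}}\ge c\ln N\sqrt{\frac R{2n}}\ge c\,\delta_2(U_0)\ln N. \tag{16}$$
For scalar $U_0$ the resulting bound is trivial, with $m=1$.

Now fix $n$ and let $U\in\mathsf U(d)$ with $d$ large. List its eigenvalues by increasing argument and form $n$ consecutive groups of size $\lfloor d/n\rfloor$. Let $U_0$ have the first member of each group as its eigenvalues. Let $U'$ arise from $U$ by replacing all members of each group with the first one. Then
$$\|U-U'\|_2\le\frac{2\pi}{\sqrt n},\qquad \delta_2(U)\le\delta_2(U_0)+\frac{2\pi}{\sqrt n}+2\sqrt{\frac nd}.$$
Let $N$ be the largest power of $N_n$ not exceeding $\sqrt d$. Outside $o(d)$ dimensions, $U'$ is a direct sum of copies of $U_0\otimes\mathbb I_{2mN}$. By (2), (16) and Theorem 1,
$$H^{\rm all}(U)\ge\big(c\,\delta_2(U)-C/\sqrt n-o(1)\big)\ln d$$
as $d\to\infty$, uniformly in $U$. Since $n$ is arbitrary, the assertion follows. ∎

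## VII. Entropy rate of a Hamiltonian

The Kolmogorov–Sinai entropy of a flow is proportional to time. For a finite-dimensional quantum system this cannot hold at long times, since the entropy is bounded (cf. [4]). With unsharp measurements it does hold asymptotically at short times.

**Theorem 11.** *Let $\mathcal H$ be a non-scalar Hermitian operator on $\mathbb C^d$, $U_t:=e^{it\mathcal H}$ and $\sigma_p:=\min_{x\in\mathbb R}\|\mathcal H-x\mathbb I\|_p$. For each of the three classes of measurements the limit $\dot H:=\lim_{t\downarrow0}H(U_t)/t$ exists. We have $\dot H^{\rm proj}=0$ and*
$$c\,\sigma_1\ln d\le\dot H^{\rm com}\le C\sigma_1\Big(\ln d+\ln^2\frac{\sigma_2}{\sigma_1}\Big),\qquad \dot H^{\rm com}\le\dot H^{\rm all}\le2(1+\ln d)\,\sigma_2 .$$

*Proof.* Since $\delta_p(U_t)=t\sigma_p+O(t^2)$, the projective case and all the bounds follow from Proposition 2 and Theorems 1, 3 and 4. It remains to prove that the other two limits exist.

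Let $I(s)$ be the mutual information (3) with $U=U_s$. It is an average of the $C^1$ function $\|Z\|_2^2\ln\|Z\|_2^2$ at points $Z=BU_sA$ with $\|A\|_2=\|B\|_2=1$. By compactness, $I'$ is bounded and has a modulus of continuity depending only on $\mathcal H$.

Let $0<s\le t$ and $p=s/t$. The variable $sT$ has mean $t$ and variance at most $t^2$. The linear term in the expansion of $I$ about $t$ averages to zero, and so
$$|\mathbb E\,I(sT)-I(t)|\le t\,\epsilon(t),$$
where $\epsilon(t)\to0$ as $t\to0$, and the function $\epsilon$ depends only on $\mathcal H$.

In $n$ steps the detector $\Pi^{(p)}$ fires $pn$ times, up to a mean deviation $O(\sqrt n)$. Thus $H(U_s,\Pi^{(p)})-h(p)$ equals $p$ times the entropy per reading, conditional on the gaps, of the chain with unitaries $U_{sT_1},U_{sT_2},\dots$. Replacing these by $U_t$ one at a time, we obtain
$$\frac{H_{\rm dyn}(U_s,\Pi^{(p)})}{s}\ge\frac{H_{\rm dyn}(U_t,\Pi)}{t}-\epsilon(t).$$
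Both classes are closed under $\Pi\mapsto\Pi^{(p)}$. Take the supremum over $\Pi$, then the lower limit as $s\to0$, and finally the upper limit as $t\to0$. ∎

## VIII. Conclusions

For a unitary close to a scalar, the dynamical entropy depends strongly on the class of measurements. Projective measurements of any rank are subject to the Zeno effect and give an entropy that is quadratic, up to logarithms, in the distance to the scalars (Proposition 2). Blurring them gives a linear law governed by the trace norm (Theorems 3 and 4). In large dimension, non-commuting measurements replace the trace norm by the Hilbert–Schmidt norm, and no Lüders measurement does better (Theorems 1 and 10). In both unsharp classes every non-scalar Hamiltonian has a finite positive entropy rate (Theorem 11).

Three points remain open. We have determined orders of magnitude only, and the exact entropy rates are unknown even for a qubit. We do not know whether the term $\ln^2(\delta_2/\delta_1)$ in Theorem 4 can be removed; it matters only when $U$ is close to a low-rank perturbation of a scalar. Finally, our sequence $\epsilon_d$ tends to zero very slowly, so Theorem 10 does not give the order of $H^{\rm all}$ for gates such as the reflection in a single vector.

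## References

[1] W. Słomczyński and A. Szczepanek, "Quantum dynamical entropy, chaotic unitaries and complex Hadamard matrices," *IEEE Trans. Inf. Theory* 63, 7821–7831 (2017).

[2] W. Słomczyński and K. Życzkowski, "Quantum chaos: an entropy approach," *J. Math. Phys.* 35, 5674–5700 (1994).

[3] B. Misra and E. C. G. Sudarshan, "The Zeno's paradox in quantum theory," *J. Math. Phys.* 18, 756–763 (1977).

[4] G. Androulakis and D. Wright, "On the nonlinearity of quantum dynamical entropy," arXiv:1810.05746.

[5] A. Ortega, A. B. Frigyik and M. Koniorczyk, "Orders of chaoticity of unitaries," arXiv:2211.04210.

[6] X. Cao, "Planckian bound on quantum dynamical entropy," arXiv:2507.20914.

[7] K. Van Acoleyen, M. Mariën and F. Verstraete, "Entanglement rates and area laws," *Phys. Rev. Lett.* 111, 170501 (2013).

[8] K. R. W. Jones, "Entropy of random quantum states," *J. Phys. A* 23, L1247–L1251 (1990).

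[9] T. Komorowski, C. Landim and S. Olla, *Fluctuations in Markov Processes*, Springer, 2012.

[10] B. Sz.-Nagy, "Sur les contractions de l'espace de Hilbert," *Acta Sci. Math. (Szeged)* 15, 87–92 (1953).

[11] R. Krauthgamer, J. R. Lee, M. Mendel and A. Naor, "Measured descent: a new embedding method for finite metrics," *Geom. Funct. Anal.* 15, 839–858 (2005).

[12] C. Chevalley, *The Algebraic Theory of Spinors*, Columbia University Press, 1954.

[13] A. Bonami, "Étude des coefficients de Fourier des fonctions de $L^p(G)$," *Ann. Inst. Fourier* 20, 335–402 (1970).
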